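# A Hybrid Algorithm for Sparse Nonlinear Systems That Is Locally Q-Superlinear When the Jacobian Is Merely Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Dennis and Li applies Schubert's update to some columns of a sparse Jacobian and divided differences to the others. It converges locally and q-superlinearly to a nonsingular root if the Jacobian is Lipschitz continuous. We modify the algorithm so that continuity of the Jacobian suffices. The modification needs more linear algebra, but it preserves the sparsity and the number of function values per iteration, which may be one. If the Jacobian is Hölder continuous at the root, the r-order exceeds one, with a bound that depends on the number of secant columns but not on the dimension or the pattern. We also prove a Kantorovich-type theorem, and we determine the patterns for which the unmodified algorithm can do without the Lipschitz condition.

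## 1. Introduction

We are concerned with a system

$$F(x)=0, \tag{1.1}$$

in which $F:D\to\mathbb R^n$ is of class $C^1$, the set $D\subset\mathbb R^n$ is open and convex, and $F'$ is sparse. A quasi-Newton method passes from $x$ to

$$\bar x=x+s,\qquad Bs=-F(x), \tag{1.2}$$

and then revises the approximate Jacobian $B$ from a few values of $F$. Newton's method converges q-superlinearly near every nonsingular root of a $C^1$ map. Our aim is to obtain this guarantee from function values taken along the steps alone.

*Definition 1.1.* A *pattern* is a set of positions in an $n\times n$ matrix, and $Z$ is the space of matrices that vanish outside it. We assume that $F'(x)\in Z$ for all $x\in D$. For $v\in\mathbb R^n$, the vector $[v]_r$ is obtained by setting $v_j$ to zero whenever $(r,j)$ is not in the pattern.

Schubert [20] adapted Broyden's update [2] to a pattern. Given a pair $(s,y)$, his update replaces the $r$th row $b$ of $B$ by

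$$\bar b=b+(y_r-bs)\,\frac{[s]_r^T}{\|[s]_r\|^2}, \tag{1.3}$$

and leaves it alone if $[s]_r=0$. With $y=F(\bar x)-F(x)$, this costs one function value per iteration. Marwil [18] proved local q-superlinear convergence under a Lipschitz condition on $F'$.

The difference method of Curtis, Powell and Reid [6] and Li's secant/finite difference (SFD) method [14] estimate the entries individually. They need one function value for each group of columns that have no row in common, so a few dense columns make them expensive. Dennis and Li [7] therefore combined the two approaches.

*Definition 1.2.* A *splitting* is a partition of the column indices into $c_1,\dots,c_p$, with $p\ge1$, such that for $i\ge2$ no row has two pattern positions in $c_i$. The $m=|c_1|\ge1$ columns in $c_1$ are the *secant columns*. We write $P_i$ for the coordinate projection belonging to $c_i$.

For a step $s=\bar x-x$, put $d_i=P_is$, $g_0=0$, $g_i=d_1+\dots+d_i$, and

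$$y_i=F(\bar x-g_{i-1})-F(\bar x-g_i),\qquad i=1,\dots,p. \tag{1.4}$$

These differences cost $p$ new values of $F$. Write $B=U+V$ with $U=BP_1$. The algorithm of [7] with full steps (1.2), which we call the *DL algorithm*, updates $U$ by (1.3) with the pair $(d_1,y_1)$. It updates $V$ by the SFD rule

$$\bar V_{rj}=(y_i)_r/s_j\qquad\text{for }(r,j)\text{ in the pattern},\ j\in c_i,\ i\ge2,\ s_j\ne0, \tag{1.5}$$

and keeps the other entries. For instance, $m$ full columns next to a tridiagonal part can be handled with $p=4$. When $p=1$, the DL algorithm is Schubert's method, or Broyden's method if the pattern is full.

*Definition 1.3.* Let $F(x^*)=0$, with $F'(x^*)$ nonsingular. An algorithm is *locally q-superlinear* at $x^*$ if there are $\epsilon,\delta>0$ such that, for

$$\|x^0-x^*\|<\epsilon,\qquad B^0\in Z,\qquad \|B^0-F'(x^*)\|_F<\delta, \tag{1.6}$$

its iterates are well defined and $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to0$. It is *locally r-superlinear* if the same holds with the conclusion $\|x^k-x^*\|^{1/k}\to0$. Reaching $x^*$ in finitely many steps counts as convergence at any rate.

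The main theorem of Dennis and Li [7, Theorem 4.1] says that the DL algorithm is locally q-superlinear if $F'$ is Lipschitz continuous. Hypotheses of this kind are usual. The theory of Broyden, Dennis and Moré [3] assumes a Hölder condition. The explicit rate $(C/\sqrt k)^k$ of Lin, Ye and Zhang [16] for Broyden's method assumes a Lipschitz condition at the root. In minimization, An [1] proves q-superlinear convergence of a BFGS-based method when the modulus $\omega$ of the Hessian satisfies $\int_0\omega(t)^2\,dt/t<\infty$. Griewank [11] obtains r-superlinear convergence of partitioned BFGS under convexity and strict differentiability.

Orders above one are known for dense updates and Lipschitz Jacobians. Gay [8] proved the r-order $2^{1/(2n)}$ for Broyden's method. Griewank, Schlenkrich and Walther [12], who use derivative information, reach the positive root $\rho_n$ of $\rho^n(\rho-1)=1$, for which $\rho_n-1\sim(\ln n)/n$.

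We propose a variant of the DL algorithm that uses only the differences (1.4) and only matrices in $Z$. For every pattern and splitting, and in exact arithmetic, we prove the following.

* The variant is locally q-superlinear at every nonsingular root of every $C^1$ map with that pattern (Theorem 4.1).
* Under the hypotheses of [7, Theorem 4.1], its r-order is at least $2^{1/(2m+3)}$ with the simplest parameters, whatever $n$ is. Other parameters give $1+(1-o(1))(\ln m)/m$ as $m\to\infty$, even if $F'$ is only Hölder continuous at the root with a fixed exponent (Theorem 4.2).

Some modification is unavoidable. The DL algorithm has the first property only when no row has two positions in $c_1$, in which case it is the SFD method (Theorem 5.2).

If two or more function values per iteration may be placed freely, one can avoid secant updating and refresh the columns cyclically, as Polak [19] and Li [15] do. Our results use no such auxiliary points, and they include $p=1$. We know of no earlier quasi-Newton method for general systems that takes one function value per iteration, uses no derivatives, and is locally q-superlinear for all $C^1$ maps.

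Several ingredients are borrowed. Retaining several secant pairs is an old device; see Gay and Schnabel [9] and, for sparse rows, Carlsson and Cary [4]. Thomas [21] treated Jacobian updating as sequential estimation. Ignoring small prediction errors is the dead zone of adaptive identification [10]. The determinant argument in Lemma 2.1 is of the kind used for the second-order perceptron [5]. Our comparison of estimates at several tolerances resembles Lepskii's rule [13].

Section 2 describes the algorithm. Sections 3 and 4 contain its semilocal and local analysis, and Section 5 treats the unmodified algorithm. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $S(x,t)$ for a closed ball.

## 2. The Modified Hybrid Algorithm and Its Properties

The points $\bar x-g_i+td_i$, for $0\le t\le1$ and $1\le i\le p$, form the *path* of a step. Each of them is within $\|s\|$ of both $x$ and $\bar x$. If the path lies in $D$, then

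$$y_i=J_id_i,\qquad J_i=\int_0^1F'(\bar x-g_i+td_i)\,dt\in Z. \tag{2.1}$$

If moreover $s_j\ne0$ for all $j\notin c_1$, then (1.5) gives

$$\bar V=\sum_{i\ge2}J_iP_i,\qquad \bar Vs=\sum_{i\ge2}y_i. \tag{2.2}$$

The pair $(d_1,y_1)$ measures the secant columns of $F'(x^*)$ with an error that tends to zero at an unknown speed. We therefore keep several approximations to these columns, called *levels*, each with its own tolerance.

Fix real parameters $\mu\ge2$ and $\sigma\ge2$. The simplest choice is $\mu=\sigma=2$. For $l=0,1,\dots$ set

$$\tau_l=8^{-\sigma^l},\qquad \nu_l=\tau_l^{\mu},\qquad M=\Big\lceil\frac{m\mu}{\mu-1}\Big\rceil. \tag{2.3}$$

Then $m<M\le2m$ and $\sum_{i\ge l}\tau_i\le\frac87\tau_l$.

Let $B^0\in Z$ be nonsingular, and let $\beta=\|(B^0)^{-1}\|$. The algorithm begins by multiplying $F$ and $B^0$ by $\beta$. In its description and in the proofs of Sections 2 and 3, we assume that this has been done, so that $H=(B^0)^{-1}$ has norm one. Put $U^0=B^0P_1$, $V^0=B^0-U^0$ and $Z_1=\{AP_1:A\in Z\}$.

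For a finite list $T$ of pairs of vectors, define

$$\Phi_l(U;T)=\|U-U^0\|_F^2+\nu_l^{-2}\sum_{(u,z)\in T}\|Uu-z\|^2,\qquad U\in Z_1. \tag{2.4}$$

Minimizing (2.4) is a penalized form of the least-change problem behind (1.3). It separates into one positive definite linear system for each row. We call $T$ *admissible* at level $l$ if the minimum is at most $1/64$. The empty list is admissible, and so is every sublist of an admissible list.

**ALGORITHM 2.1.** Given $x^0$ and $B^0$, let all lists $T_l$ be empty. For $k=0,1,\dots$ carry out these steps.

1. Compute $\eta_k=\|HF(x^k)\|$, and stop if it is zero. Let $L=L_k$ be the largest $l$ with $\nu_l\ge\eta_k/\eta_0$, or $0$ if there is none. For $l\le L$, let $U_l$ minimize $\Phi_l(\cdot\,;T_l)$, and solve $(U_l+V^k)t_l=-F(x^k)$.
2. Let $l^*$ be the least $l<L$ such that
$$\|(U_{l+1}-U_l)t_l\|>2\tau_l\|P_1t_l\|, \tag{2.5}$$
or let $l^*=L$ if there is none.
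3. Form $s^k$ from $t_{l^*}$ by replacing each zero component outside $c_1$ with $\tau_L\eta_k/\sqrt n$. Set $x^{k+1}=x^k+s^k$, and compute (1.4).
4. Obtain $V^{k+1}$ from (1.5).
5. For each $l\le L$ such that
$$\|y_1-U_ld_1\|>\tau_l\|d_1\|, \tag{2.6}$$
append $(d_1,y_1)/\|d_1\|$ to $T_l$. Then delete the oldest pairs, one at a time, until $T_l$ is admissible.

When (2.6) holds, we say that level $l$ *records*. This cannot happen if $d_1=0$. Step 3 ensures (2.2), and

$$d_1=P_1t_{l^*},\qquad \|s^k-t_{l^*}\|\le\tau_L\eta_k. \tag{2.7}$$

Admissibility gives

$$\|U_l-U^0\|_F\le\tfrac18. \tag{2.8}$$

Each level costs one sparse linear system per iteration, and the number of levels grows like $\log\log(\eta_0/\eta_k)$. For $\mu=\sigma=2$ there are at most four levels as long as $\eta_k/\eta_0>10^{-28}$. The next lemma shows in particular that each list holds fewer than $2m$ pairs.

**LEMMA 2.1.** *No $M$ pairs recorded consecutively at one level form an admissible list.*

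*Proof.* We drop the level index. First, $T$ is always the longest admissible final segment of the sequence of recorded pairs. This follows by induction, since removing the newest pair from an admissible final segment leaves an admissible final segment of the previous sequence.

Suppose that the consecutive pairs $(u_1,z_1),\dots,(u_M,z_M)$ form an admissible list, with minimizer $W$. Let $W_i$ be the matrix of the level at the moment when the $i$th pair was tested in (2.6). The list at that moment contained the pairs $1,\dots,i-1$. Hence

$$\|W_i-U^0\|_F^2+\nu^{-2}\sum_{j<i}\|W_iu_j-z_j\|^2\le\tfrac1{64},\qquad
\|W-U^0\|_F^2+\nu^{-2}\sum_{j\le i}\|Wu_j-z_j\|^2\le\tfrac1{64}.$$

Put $G_i=I+\nu^{-2}\sum_{j\le i}u_ju_j^T$. The triangle inequality in the product space yields

$$\|(W_i-W)G_{i-1}^{1/2}\|_F^2+\nu^{-2}\|Wu_i-z_i\|^2\le\tfrac1{16}.$$

By (2.6) and the Cauchy–Schwarz inequality,

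$$\tau<\|(W_i-W)u_i\|+\|Wu_i-z_i\|\le\tfrac14\big(u_i^TG_{i-1}^{-1}u_i+\nu^2\big)^{1/2}.$$

It follows that

$$\frac{\det G_i}{\det G_{i-1}}=1+\nu^{-2}u_i^TG_{i-1}^{-1}u_i>\frac{16\tau^2}{\nu^2}.$$

Since $(\mu-1)M\ge\mu m$, we obtain $\det G_M>16^M\nu^{-2m}$. On the other hand, the $u_i$ are unit vectors in a space of dimension $m$. The arithmetic–geometric mean inequality therefore gives

$$\det G_M\le\Big(1+\frac{M}{m\nu^2}\Big)^m\le3^m\nu^{-2m},$$

a contradiction. ∎

**LEMMA 2.2.** *Let $A_1\in Z_1$ satisfy $\|A_1-U^0\|_F\le1/16$. Suppose that*

$$\|y_1-A_1d_1\|\le\frac{\nu_l}{16\sqrt m}\|d_1\|$$

*at all iterations $k\ge K$. Then level $l$ records at most $M-1$ times at these iterations.*

*Proof.* For a list $T$ of $M$ such pairs, $\Phi_l(A_1;T)\le(1+M/m)/256<1/64$. Apply Lemma 2.1. ∎

This bound does not depend on the quality of the pairs recorded before iteration $K$. The next lemma explains step 2: when two levels disagree about a trial step, taking that step exposes an error in one of them.

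**LEMMA 2.3.** *If $l^*<L$, then level $l^*$ or level $l^*+1$ records.*

*Proof.* Otherwise $\|(U_{l^*+1}-U_{l^*})d_1\|\le(\tau_{l^*}+\tau_{l^*+1})\|d_1\|$. By (2.7), this contradicts (2.5). ∎

## 3. A Kantorovich-Type Analysis Without Lipschitz Constants

For a matrix $A$ and a set $S\subset D$, let

$$\operatorname{osc}(A,S)=\Big(\sum_{i=1}^p\ \sup_{x\in S}\|(F'(x)-A)P_i\|_F^2\Big)^{1/2}.$$

Besides $F\in C^1$, the only hypothesis of this section is

$$S_0:=S(x^0,3\eta_0)\subset D,\qquad \beta\operatorname{osc}(B^0,S_0)\le\tfrac1{16}. \tag{3.1}$$

It is unaffected by the initial scaling. We have not optimized the constants, and for Lipschitz Jacobians (3.1) does not cover all the starting data allowed by [7, Theorem 3.4].

**LEMMA 3.1.** *Assume (3.1). Then Algorithm 2.1 is well defined, and $\eta_{k+1}\le\eta_k/2$. The iterates converge to the only root $x^*$ of $F$ in $S_0$. The path of step $k$ lies in $S_0\cap S(x^*,3\eta_k)$, and*

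$$\tfrac{15}{16}\|x^k-x^*\|\le\eta_k\le\tfrac{17}{16}\|x^k-x^*\|. \tag{3.2}$$

*Proof.* Assume inductively that $\|x^k-x^0\|\le3(\eta_0-\eta_k)$ and $\|V^k-V^0\|_F\le1/16$. Write $B_l=U_l+V^k$. By (2.8),

$$\|B_l-B^0\|_F^2\le\tfrac1{64}+\tfrac1{256}<\tfrac1{49}.$$

Thus $\|HB_l-I\|\le1/7$. Together with (2.7), this gives

$$\|HB_l\|\le\tfrac87,\qquad\|B_l^{-1}\|\le\tfrac76,\qquad\|t_l\|\le\tfrac76\eta_k,\qquad\|s^k\|\le\tfrac32\eta_k. \tag{3.3}$$

So the path lies in $S_0$, and (2.2) shows that $\|V^{k+1}-V^0\|_F\le1/16$.

Let $J$ be the mean of $F'$ on the segment from $x^k$ to $x^{k+1}$. Then

$$F(x^{k+1})=(J-B_{l^*})t_{l^*}+J(s^k-t_{l^*}).$$

Since $\|J-B^0\|\le1/16$, we get

$$\eta_{k+1}\le\Big[\Big(\frac1{16}+\frac17\Big)\frac76+\frac{17}{16}\cdot\frac18\Big]\eta_k\le\frac12\eta_k.$$

Consequently $\|s^k\|\le3(\eta_k-\eta_{k+1})$, which completes the induction.

The iterates therefore converge to a root $x^*\in S_0$, with $\|x^k-x^*\|\le3\eta_k$. A point on the path of step $k$ is within $\|s^k\|+3\eta_{k+1}\le3\eta_k$ of $x^*$. Finally, $\|HF'(x)-I\|\le1/16$ on $S_0$, which implies (3.2) and the uniqueness of the root. ∎

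Let $A=F'(x^*)$ and $A_1=AP_1$, and define

$$\omega(t)=\beta\operatorname{osc}\big(A,\,S_0\cap S(x^*,t)\big).$$

This function is nondecreasing, and it tends to zero with $t$ because $F'$ is continuous. By (3.1), $\|A_1-U^0\|_F\le1/16$. By (2.1), (2.2) and Lemma 3.1, at iteration $k$ we have

$$\|y_1-A_1d_1\|\le\omega(3\eta_k)\|d_1\|,\qquad \|V^{k+1}-(A-A_1)\|_F\le\omega(3\eta_k). \tag{3.4}$$

**LEMMA 3.2.** *Assume (3.1). Let $k\ge1$ and $l\le L_k$. If none of the levels $0,\dots,l$ records at iteration $k$, then*

$$\eta_{k+1}\le\big(6\tau_l+3\omega(3\eta_{k-1})\big)\eta_k. \tag{3.5}$$

*Proof.* Lemma 2.3 shows that $l^*\ge l$. For $l\le i<l^*$ the test (2.5) fails, and

$$B_{i+1}(t_{i+1}-t_i)=(U_i-U_{i+1})t_i.$$

Hence $\|t_{i+1}-t_i\|\le\frac{49}{18}\tau_i\eta_k$ by (3.3). Summing and using (2.7), we find

$$\|s^k-t_l\|\le\Big(\frac{49}{18}\cdot\frac87+1\Big)\tau_l\eta_k=\frac{37}9\tau_l\eta_k.$$

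By (1.4) and (2.2), $F(x^{k+1})=F(x^k)+y_1+V^{k+1}s^k$. Equivalently,

$$F(x^{k+1})=B_l(s^k-t_l)+(y_1-U_ld_1)+(V^{k+1}-V^k)s^k.$$

Multiply by $H$. The first term then has norm at most $\frac87\cdot\frac{37}9\tau_l\eta_k$. The second has norm at most $\frac76\tau_l\eta_k$, because level $l$ does not record. These two bounds add up to less than $6\tau_l\eta_k$. By (3.3) and (3.4), the third term has norm at most $2\omega(3\eta_{k-1})\cdot\frac32\eta_k$. ∎

**THEOREM 3.3.** *Let $F$ be of class $C^1$, and assume (3.1). Then the iterates of Algorithm 2.1 converge q-superlinearly to the only root of $F$ in $S_0$.*

*Proof.* We may assume that the algorithm does not stop. Fix $l$. Since $\eta_k\to0$, we have $L_k\ge l$ for large $k$. By (3.4) and Lemma 2.2, each of the levels $0,\dots,l$ records only finitely often. So (3.5) holds for all large $k$, and

$$\limsup_{k\to\infty}\eta_{k+1}/\eta_k\le6\tau_l.$$

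Let $l\to\infty$ and use (3.2). ∎

Counting the recordings gives a rate for an arbitrary modulus $\omega$.

**THEOREM 3.4.** *Assume (3.1), and suppose that the algorithm does not stop. Let $\{w_k\}$ be a nonincreasing null sequence with*

$$w_k\ge\max\{16\sqrt m\,\omega(3\eta_k),\ \eta_k/\eta_0\}.$$

*Let $R_k$ be the number of indices $l$ with $\nu_l\ge w_k$. There is a set $E$ of iterations, with $|E\cap\{0,\dots,k\}|\le MR_k$ for every $k$, such that*

$$\eta_{k+1}\le7\tau_{R_k-1}\,\eta_k\le7w_k^{1/(\mu\sigma)}\eta_k\qquad\text{whenever }k\notin E\text{ and }R_k\ge1. \tag{3.6}$$

*Proof.* Call level $l$ *ready* at iteration $k$ if $\nu_l\ge w_k$. A ready level stays ready and satisfies $l\le L_k$. No level is ready at $k=0$.

Let $E$ consist of the iterations at which some level first becomes ready or some ready level records. By (3.4) and Lemma 2.2, each level contributes at most $1+(M-1)$ iterations to $E$, and none before it is ready. This proves the bound on $E$.

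Let $k\notin E$ and $l=R_k-1\ge0$. Level $l$ was already ready at iteration $k-1$, so $3\omega(3\eta_{k-1})\le\nu_l\le\tau_l$. Lemma 3.2 now gives the first inequality in (3.6). The second follows from $w_k>\nu_{l+1}=\tau_l^{\mu\sigma}$. ∎

For small $w_k$ we have $R_k\le1+\log_\sigma\ln(1/w_k)$. Thus $E$ contains only $O(m\log\log(1/w_k))$ of the first $k$ iterations. For comparison, the standard bound on the error ratio of Newton's method is $O(\omega(\|x^k-x^*\|))$.

## 4. Local Convergence and Order

We now start from a root, and assume that

$$x^*\in D,\qquad F(x^*)=0,\qquad F'(x^*)\text{ is nonsingular}. \tag{4.1}$$

**THEOREM 4.1.** *Let $F$ be of class $C^1$ and satisfy (4.1). Then, for every splitting and all $\mu,\sigma\ge2$, Algorithm 2.1 is locally q-superlinear at $x^*$.*

*Proof.* Let $A=F'(x^*)$, and assume (1.6). For small $\delta$, the matrix $B^0$ is nonsingular and $\beta\le2\|A^{-1}\|$. Then $\eta_0=O(\epsilon)$, so $S_0$ lies in a ball of radius $O(\epsilon)$ about $x^*$. By Minkowski's inequality,

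$$\operatorname{osc}(B^0,S_0)\le\delta+\operatorname{osc}(A,S_0).$$

The last term tends to zero with $\epsilon$. Hence (3.1) holds for small $\epsilon$ and $\delta$, and Theorem 3.3 applies. Since $x^*$ is an isolated root, the limit is $x^*$ when $\epsilon$ is small. ∎

We say that the r-order is at least $\rho$ if $\liminf_k\big(\ln(1/\|x^k-x^*\|)\big)^{1/k}\ge\rho$.

**THEOREM 4.2.** *Suppose in addition that $\|F'(x)-F'(x^*)\|_F=O(\|x-x^*\|^\gamma)$ for some $\gamma\in(0,1]$. Then, for small $\epsilon$ and $\delta$ in (1.6), the r-order of the iterates is at least*

$$\sigma^{1/Q},\qquad Q=M+1+\frac{\mu(\sigma-1)}{\gamma}. \tag{4.2}$$

*For $\mu=\sigma=2$ and $\gamma=1$, this is $2^{1/(2m+3)}$. For $\mu=\ln m$, $\sigma=m/(\ln m)^2$ and fixed $\gamma$, it is $1+(1-o(1))(\ln m)/m$ as $m\to\infty$.*

*Proof.* As above, (3.1) holds, and we may assume that the algorithm does not stop. Apply Theorem 3.4 with $w_k=C\eta_k^\gamma$, where $C$ is sufficiently large.

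Let $n_l$ be the number of $k\notin E$ with $R_k=l+1$, and suppose that $n_l\ge1$. At the first such iteration $w_k\le\nu_l$, and at the last $w_k>\nu_{l+1}$. By (3.6) and the monotonicity of $\eta_k$,

$$\nu_{l+1}<(7\tau_l)^{\gamma(n_l-1)}\nu_l.$$

Taking logarithms gives $n_l\le1+\mu(\sigma-1)/\gamma+o(1)$ as $l\to\infty$. Only finitely many iterations have $R_k=0$. Therefore

$$k\le O(1)+MR_k+\sum_{l<R_k}n_l\le(Q+o(1))R_k.$$

Also $w_k\le\nu_{R_k-1}$, so $\ln(1/w_k)\ge\sigma^{R_k-1}$. With (3.2), this proves (4.2).

The first choice of parameters gives $Q=2m+3$. The second gives $Q=(1+o(1))m$ and $\ln\sigma=(1-o(1))\ln m$. ∎

*Remark.* The lists are needed only for the rates. Theorems 3.3 and 4.1 remain true if each level stores a single matrix $U_l$, initially $U^0$, and treats it as follows. When (2.6) holds, apply Schubert's update with the pair $(d_1,y_1)$, and then project onto the ball (2.8).

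To see this, let $b$, $a$ and $j$ be the $r$th rows of $U_l$, $A_1$ and $J_1P_1$. Let $\Pi$ be the orthogonal projection onto the span of $[d_1]_r$. Then (1.3) reads

$$\bar b-a=(b-a)(I-\Pi)+(j-a)\Pi. \tag{4.3}$$

The two terms are orthogonal, as in [7, Theorem 2.3]. Once $\omega=\omega(3\eta_k)\le\tau_l/4$, each recording therefore lowers $\|U_l-A_1\|_F^2$ by at least $(\tau_l-\omega)^2-\omega^2\ge\tau_l^2/2$. The projection cannot increase this distance, since the ball contains $A_1$. So each level records finitely often. This fact and (2.8) are the only properties of the lists used in the two proofs.

## 5. The Unmodified Algorithm with a Continuous Jacobian

A pattern position $(r,j)$ with $j\in c_1$ is *crowded* if row $r$ has another pattern position in $c_1$. A *transversal* is a set of $n$ pattern positions, one in each row and each column. Under (4.1) a transversal exists.

Our counterexamples prescribe the iterates first and then fit a function to them. This familiar technique is used, for example, in [17]. Fix a smooth function $\phi$ on $\mathbb R^d$ with $\phi(0)=1$ and support in $\|x\|<1/2$.

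**LEMMA 5.1.** *Let $z^k\in\mathbb R^d$ satisfy $0<\|z^{k+1}\|\le\|z^k\|/4$, and let $h_k=o(\|z^k\|)$ be real numbers. Then*

$$\psi(x)=\sum_kh_k\,\phi\big((x-z^k)/\|z^k\|\big)$$

*is of class $C^1$, with $\psi(0)=0$, $\psi'(0)=0$ and $\psi(z^k)=h_k$.*

*Proof.* The $k$th term is supported in the annulus $\frac12\|z^k\|<\|x\|<\frac32\|z^k\|$. These annuli are disjoint and accumulate only at $0$. On the $k$th annulus, both $|\psi(x)|/\|x\|$ and $\|\psi'(x)\|$ are $O(|h_k|/\|z^k\|)=o(1)$. ∎

**THEOREM 5.2.** *Fix a pattern that has a transversal, and a splitting. Consider the $C^1$ maps that satisfy $F'(x)\in Z$ and (4.1).*

(i) *If no position is crowded, the DL algorithm is locally q-superlinear for every such map.*

(ii) *If there are crowded positions but none lies on a transversal, the DL algorithm is locally r-superlinear for every such map. However, there is such a map for which, for all $\epsilon,\delta>0$, some start (1.6) gives*
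$$\limsup_k\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=\infty.$$

(iii) *If a crowded position lies on a transversal, there is such a map for which the DL algorithm breaks down from $B^0=F'(x^*)$ and points $x^0$ arbitrarily near $x^*$. That is, some $B^k$ is singular while $F(x^k)\ne0$.*

The example (1.9) of [7], with its first three columns as $c_1$, belongs to case (ii). Broyden's method with $n\ge2$ belongs to case (iii).

*Proof.* Let $A=F'(x^*)$. An entry of $B^k$ at an uncrowded position is either kept or replaced by the same entry of some $J_i$. This has two consequences. While the iterates stay in $S(x^*,\varrho)$, so that the paths stay in $S(x^*,2\varrho)$, all such entries are as near those of $A$ as we wish, provided $\varrho$ and $\delta$ are small. And if $x^k\to x^*$, each such entry converges, since it is eventually constant or tends to the entry of $A$.

Let $\hat J_k$ be the mean of $F'$ between $x^*$ and $x^k$. From (1.2) and the secant equation $B^{k+1}s^k=F(x^{k+1})-F(x^k)$, we have

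$$x^{k+1}-x^*=(B^k)^{-1}(B^k-\hat J_k)(x^k-x^*),\qquad F(x^{k+1})=(B^{k+1}-B^k)s^k. \tag{5.1}$$

*Part (i).* For small $\varrho$ and $\delta$, the first identity shows that the error is at least halved at each step. Then $B^k$ converges, and the second identity gives $F(x^{k+1})=o(\|s^k\|)=o(\|x^k-x^*\|)$. Since $A$ is nonsingular, the convergence is q-superlinear.

*Convergence in part (ii).* Permuting the equations does not change the iterates, so we may assume that the diagonal is a transversal. Order the strong components of the directed graph of the pattern so that all matrices in $Z$ are block triangular. A pattern position within a diagonal block lies on a directed cycle, and hence on a transversal. It is therefore uncrowded.

We use the following estimate. Let $G_k$ be matrices with this block triangular form, and let $0<q<1$. Suppose that $\|G_k\|\le C(1+k)^n$ for all $k$, and that the block diagonal part of $G_k$ has norm at most $q$ for $k\ge k_0$. Then

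$$\|G_k\cdots G_0\|\le C'(1+k)^{n(n+1)}q^k, \tag{5.2}$$

where $C'$ depends only on $C,n,q,k_0$. To prove it, split each factor into its block diagonal and strictly block triangular parts, and expand. Every term with $n$ or more strictly triangular factors vanishes, and the remaining terms give (5.2).

While the iterates stay in $S(x^*,\varrho)$, (4.3) gives $\|B^k\|=O(1+k)$. The diagonal blocks stay near those of $A$, so $\det B^k$ is bounded away from zero. By Cramer's rule, $\|(B^k)^{-1}\|=O((1+k)^{n-1})$. The constants are uniform over the starts (1.6).

For small $\varrho$ and $\delta$, we may thus apply (5.2) with $G_k=(B^k)^{-1}(B^k-\hat J_k)$, $q=1/2$ and $k_0=0$. If $\epsilon$ is small, induction shows that the iterates stay in $S(x^*,\varrho)$ and converge to $x^*$.

By (5.1), $s^{k+1}=-(B^{k+1})^{-1}(B^{k+1}-B^k)s^k$. The diagonal blocks of the matrix in this recurrence tend to zero. So (5.2) applies with every $q\in(0,1)$, and the convergence is r-superlinear.

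*The counterexample in part (ii).* Renumber so that $(3,1)$ and $(3,2)$ are crowded. No diagonal position is crowded. Hence $3\notin c_1$, and rows $1$ and $2$ have only their diagonal positions in $c_1$. We shall take

$$F_1=x_1+\psi_1(x_1),\qquad F_2=x_2+\psi_2(x_2),\qquad F_3=x_3+\psi_3(x_1,x_2),$$

and $F_r=x_r$ for $r>3$.

Define row vectors $a^k\in\mathbb R^2$ by concatenating the following lists for $j=2,3,\dots$, where $w=j^{-2}$:

$$(0,0),\ (w,w^2),\ (0,2w^2),\ (w,3w^2),\ \dots,\ (w,\lambda),\ (w,\lambda).$$

Here $\lambda$ is the first odd multiple of $w^2$ with $\lambda\ge j$. Choose $s^k\in\mathbb R^2$ parallel to $a^{k+1}-a^k$, or orthogonal to $a^k$ when $a^{k+1}=a^k$. These directions have no zero component, so we can choose the lengths to satisfy $0<|s_r^{k+1}/s_r^k|\le10^{-k-1}$ for $r=1,2$. In the $j$th list, $|a^{k+1}s^k|\le(j+2)j^{-2}\|s^k\|$. Put

$$z^k=-\sum_{i\ge k}s^i,\qquad b_r^k=\prod_{i\ge k}\Big(1+\frac{s_r^{i+1}}{s_r^i}\Big),\qquad h_k=-\sum_{i\ge k}a^{i+1}s^i.$$

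Then $z_r^k=-(1+o(1))s_r^k$ and $0<|z_r^{k+1}|\le|z_r^k|/8$. Moreover $b_r^k\to1$ and $h_k=o(\|s^k\|)$. Lemma 5.1 supplies $\psi_1,\psi_2,\psi_3$ with $F_r(z_r^k)=-b_r^ks_r^k$ for $r=1,2$, and $\psi_3(z^k)=h_k$. We have $x^*=0$ and $F'(0)=I$.

Let $K$ be the first index of one of the lists. Start from $x=(z^K,0,\dots,0)$ and $B=\operatorname{diag}(b_1^K,b_2^K,1,\dots,1)$, and number the iterates from $K$. These starts tend to $(0,I)$ as $K\to\infty$.

The columns outside $c_1$ and the rows beyond the third remain exact. The relation $b_r^{k+1}(s_r^k+s_r^{k+1})=b_r^ks_r^k$ says that $b_r^{k+1}$ is the secant slope of $F_r$. Also, $a^{k+1}s^k=h_{k+1}-h_k$, and $a^{k+1}-a^k$ is a multiple of $(s^k)^T$. Hence (1.3) takes $a^k$ to $a^{k+1}$. By induction, the first two components of $x^k$ are $z^k$, and

$$x_3^{k+1}=-h_k-a^ks^k.$$

Let $k$ be the last index of the $j$th list. Then $a^{k-1}s^{k-1}=0$ and $h_{k-1}=h_k$, so $\|x^k\|=(1+o(1))\|s^k\|$. But $s^k$ is parallel to $a^k$, so $|x_3^{k+1}|\ge(j-o(1))\|s^k\|$. The error ratios are therefore unbounded.

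*Part (iii).* After permuting, we may assume that $1,2\in c_1$ and that the pattern contains the diagonal and $(1,2)$. Take $B^0=I$. For $r>2$ take $F_r=x_r$ and $x_r^0=0$, and let $F_1,F_2$ depend only on $x_1,x_2$. The algorithm then reduces to Schubert's method in the plane, where $[v]_1=v$ and $[v]_2$ is either $v$ or $(0,v_2)^T$.

Fix an integer $j\ge20$, and put $w=1/j$ and $N=8j^2$. Take parameters $\zeta>0$ and $\vartheta\in[\frac1{10},1]$. Define $s^k=\xi_k(1,\theta_k)^T$ for $0\le k\le N$, with $\xi_0>0$, $\theta_N=\vartheta$, and the following values for $k<N$.

| $k \bmod 4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\theta_k$ | $w$ | $\zeta$ | $-w$ | $\zeta$ |
| $\xi_{k+1}/\xi_k$ | $-w(1+w^2)/(1+w)$ | $\zeta^2$ | $w(1+w^2)$ | $\zeta^2$ |

For small $\zeta$ we have $0<\|[s^{k+1}]_r\|\le\frac1{10}\|[s^k]_r\|$. Define the rows $b_r^k$ of $B^k$, for $k\le N$, by $B^0=I$ and

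$$b_r^{k+1}(I+K_r^k)=b_r^k,\qquad K_r^k=\frac{[s^{k+1}]_r[s^k]_r^T}{\|[s^k]_r\|^2}. \tag{5.3}$$

Let $B^{N+1}$ be the update (1.3) of $B^N$ with $s=y=s^N$. None of these matrices depends on $\xi_0$.

Let $\zeta\to0$ with $j$ fixed. All the limits that follow are uniform in $\vartheta$. We have $K_r^k\to0$ if $k$ is odd, or if $r=2$ and $(2,1)$ is not in the pattern. Otherwise, with $e_1,e_2$ the coordinate vectors,

$$K_r^k\to-\frac{w}{1+w}\,e_1(1,w)\quad(k\equiv0),\qquad K_r^k\to w\,e_1(1,-w)\quad(k\equiv2).$$

In the limit, the second row stays equal to $(0,1)$. In each group of four steps, the first row passes from $(1,\lambda)$ through $(1+w,\lambda+w^2)$ to $(1,\lambda+2w^2)$. Thus $b_1^N\to(1,4)$, and

$$\det B^{N+1}\to1-\frac{4\vartheta}{1+\vartheta^2}.$$

This limit is positive at $\vartheta=1/10$ and negative at $\vartheta=1$. For each small $\zeta$, continuity therefore gives a $\vartheta$ for which $B^{N+1}$ is singular. The same limits show that, for small $\zeta$, the matrices $B^0,\dots,B^N$ are nonsingular and

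$$|(b_r^{k+1}-e_r^T)s^k|\le6w\|[s^k]_r\|,\qquad k<N. \tag{5.4}$$

Put $f^k=-B^ks^k$ for $k\le N$. Define $x^0,\dots,x^{N+1}$ by $x^N=f^N$ and $x^{k+1}=x^k+s^k$, and put $f^{N+1}=x^{N+1}$. Equation (5.3) is precisely the update (1.3) with $y=f^{k+1}-f^k$, and $f^{N+1}-f^N=s^N$. So Schubert's method generates this run for any $F$ with $F(x^k)=f^k$. Also $f^{N+1}\ne0$, since otherwise $B^{N+1}=B^N$.

It remains to fit one $C^1$ map to such runs for all $j$. The norms of $x^N$ and $x^{N+1}$ are $O(\zeta)\|[s^{N-1}]_r\|$, and we take $\zeta$ so small that they are at most $\frac1{10}\|[s^{N-1}]_r\|$. Backward induction then gives $\|[x^{k+1}]_r\|\le\frac19\|[s^k]_r\|$ for $k<N$. Hence

$$\|[x^k]_r\|\ge\tfrac89\|[s^k]_r\|,\qquad\|[x^{k+1}]_r\|\le\tfrac18\|[x^k]_r\|\qquad(k<N),$$

and also $\|[x^{N+1}]_r\|\le\frac18\|[x^{N-1}]_r\|$. The secant equations give

$$f^k-x^k=-\sum_{i=k}^{N-1}(B^{i+1}-I)s^i.$$

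By (5.4), $|f_r^k-x_r^k|\le(8/j)\|[x^k]_r\|$ for $k<N$.

Construct one run for each $j=20,21,\dots$. Choose each $\xi_0$ so small that every point of the new run has norm less than a quarter of every nonzero $\|[x^k]_r\|$ from the earlier runs. For $r=1,2$, apply Lemma 5.1 to the nodes $[x^k]_r$, $k<N$, of all the runs, with the values $f_r^k-x_r^k$. The resulting function $\psi_r$ vanishes at each $[x^N]_r$ and $[x^{N+1}]_r$, because these points lie outside all the annuli.

Then $F_r(x)=x_r+\psi_r([x]_r)$ is of class $C^1$ and respects the pattern. It satisfies $F(0)=0$ and $F'(0)=I$, and it produces all the runs. Their starting points tend to $0$. ∎
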